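\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\cS}{\mathcal S}
\newcommand{\M}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\D}{\mathcal D}
\newcommand{\V}{\mathcal V}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ntot}{N_{\rm tot}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Compensated Observables for Population-Based Optimization:\\
Short Proofs of Convergence and Finite-Budget Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

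\begin{document}
\maketitle

\begin{abstract}
The operator calculus of Malo, Viitasaari, Nummi, Suominen, Sinha, and Tahvonen
derives convergence of a population-based optimizer from properties of its
separate update rules. First-order effects add, a drift inequality for their sum
gives exponential mean-field convergence, and this convergence bounds the
number of evaluations needed to find a good candidate. We prove these three
results at full strength with one device, which is to compensate the observed
quantity for its predicted change. The convergence theorem becomes the limit of
one identity for bounded tests. The finite-budget guarantee becomes the
expectation of one pointwise inequality, and it is strengthened in the process.
Its discount sum disappears, and under the hypotheses of the convergence
theorem so do all assumptions on the boundary of the target set.
\end{abstract}

\section{Introduction}\label{sec:intro}

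An evolutionary or consensus-based optimizer changes a population through
several rules applied in turn. Its user wants to know whether the population
approaches an optimum, and how soon a run with finitely many individuals
evaluates a nearly optimal point. \citet{malo2026} answer these questions
without fixing the rules. Their composition theorem (Theorem~4.2) identifies a
mean-field evolution. Their convergence theorem (Theorem~5.2), which we regard
as the main result, gives exponential decay of the error along it. Their
Corollary~6.1 carries that decay over to finite populations.\footnote{We call
this paper the source. Numbering and comparisons of proofs refer to its version
with Appendices~A--C. In the version with a separate supplement, the
corresponding results are Theorems~1, 3, and~5.}

The original route from the drift inequality to the evaluation budget passes
through seven auxiliary results. These include a differentiation rule for
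unbounded observables, a stability lemma based on measurable selection of
optimal transport plans, and a discounted recursion for failure probabilities.
We give a direct route. At each stage we correct the observable so that it
cannot increase, to the accuracy required, and compare its first and last
values.

\paragraph{Contributions.}
\begin{enumerate}[label=(\arabic*),leftmargin=*,itemsep=2pt]
\item \emph{Composition} (Section~\ref{sec:composition}). We add to the
observable the effects of the operators still to be applied. The original proof
is already short, and the saving here is small.
\item \emph{Mean-field convergence} (Section~\ref{sec:lyapunov}). We multiply
by $e^{\lambda t}$ while the test function is still bounded. Removing the
cutoff then gives the decay at once, and the unbounded Lyapunov functional is
never differentiated.
\item \emph{Finite budgets} (Section~\ref{sec:budget}). We multiply the
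indicator of failure by the exponential of the accumulated success mass, and
bound that mass with a parabolic cap around the minimizer. This replaces the
five auxiliary results of the source's Appendix~C and gives a smaller bound
under fewer hypotheses.
\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:related} credits the ideas we use, and Section~\ref{sec:setup}
fixes notation. Sections~\ref{sec:composition}--\ref{sec:budget} contain the
three theorems. The first two are proved where they are stated and the third in
Appendix~\ref{app:budget}. Section~\ref{sec:discussion} compares the proofs with
the originals. No result of the source is invoked.

\section{Related Work and Origin of the Arguments}\label{sec:related}

\subsection{Closest results}
The framework, the hypotheses, and the statements of
Theorems~\ref{thm:composition} and~\ref{thm:main} are due to \citet{malo2026},
and we know of no earlier proofs other than theirs. From their arguments we
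keep the cutoffs, the kernel lift, and the success threshold $1/4$. The ramp
function and the boundary estimate used for case~(b) of
Theorem~\ref{thm:budget} are also theirs.

For consensus-based optimization, \citet{fornasier2024} bound the mass near the
minimizer from below by a bump function. They also combine mean-field decay,
particle approximation, and Markov's inequality into a guarantee for a finite
system. Our cap is a Lipschitz relative of their bump, chosen so that the
second moment controls its integral.

\subsection{Classical tools}
None of the three compensations is a new technique. Telescoping is standard in
operator splitting \citep{trotter1959}, and small corrections to test functions
are standard in limit theorems for Markov processes \citep{ethier1986}.
Inserting an exponential weight before removing a localization belongs to the
Lyapunov method of \citet{khasminskii2012} and \citet{meyn1993}. For linear
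Fokker--Planck--Kolmogorov equations, \citet[Theorem~2.1]{shaposhnikov2013}
likewise estimates the truncated functional first and passes to the limit last.
The product in Appendix~\ref{app:budget} is an instance of the exponential
supermartingales behind the conditional Borel--Cantelli inequalities of
\citet{freedman1973}. Our contribution is to apply these tools here and to show
that the boundary hypothesis and the discount sum can be removed.

\section{Problem Setup}\label{sec:setup}

\paragraph{Notation.}
We write $\ip{\varphi}{\mu}=\int\varphi\,d\mu$, $[a]_+=\max\{a,0\}$, and
$w_q(x)=1+\|x\|^q$ for a fixed $q\ge2$. The open Euclidean ball is $B_r(y)$,
the probability measures with finite $q$-th moment form $\cP_q$, and $W_p$ is
the Wasserstein distance. If $g$ is bounded and $\kappa$-Lipschitz, integrating
$|g(x)-g(x')|\le\kappa\|x-x'\|$ against an arbitrary coupling gives
\begin{equation}\label{eq:lip}
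|\ip{g}{\alpha}-\ip{g}{\beta}|\le\kappa W_1(\alpha,\beta)
\le\kappa W_2(\alpha,\beta),\qquad\alpha,\beta\in\cP_2 .
\end{equation}

\paragraph{States and candidates.}
States lie in a Borel set $\X\subseteq\R^{d_x}$ and candidates in a Borel set
$\cS\subseteq\R^d$. A state $x$ generates candidates from a Markov kernel
$K(x,\cdot)$. The \emph{lift} of a Borel function $\Psi\colon\cS\to[0,\infty]$
is $\ell_\Psi(x)=\ip{\Psi}{K(x,\cdot)}$. The \emph{search law} $\Pi[\mu]$ of a
state law $\mu$ is the mixture determined by
\begin{equation}\label{eq:lift}
\ip{\Psi}{\Pi[\mu]}=\ip{\ell_\Psi}{\mu}\qquad\text{for all such }\Psi .
\end{equation}

The objective $f\colon\cS\to\R\cup\{+\infty\}$ is Borel with finite infimum
$f_*$. For $\varepsilon>0$ the target set is
$A_\varepsilon=\{y\in\cS:f(y)\le f_*+\varepsilon\}$. The two error gauges are
$\Psi_f=f-f_*$ and, when a minimizer $y_*$ has been chosen,
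$\Psi_*(y)=\|y-y_*\|^2$.

\begin{assumption}[Landscape regularity]\label{ass:landscape}
For some $L_f>0$ and $s\ge0$, and all $y,y'\in\cS$,
$|f(y)-f(y')|\le L_f(1+\|y\|+\|y'\|)^s\|y-y'\|$.
\end{assumption}

When this assumption is in force, fix any $R_0>0$ and put
$L_0=L_f(1+2\|y_*\|+2R_0)^s$ and $r_\varepsilon=\min\{R_0,\varepsilon/L_0\}$.
On $B_{R_0}(y_*)\cap\cS$ we have $f(y)-f_*\le L_0\|y-y_*\|$, so
\begin{equation}\label{eq:ball}
B_{r_\varepsilon}(y_*)\cap\cS\subseteq A_\varepsilon .
\end{equation}

\section{Composition of Operators}\label{sec:composition}

Let $\M$ be the set of nonzero nonnegative Borel measures on $\X$ that
integrate $w_q$. Its \emph{sublevels} are the sets
$\M^{r,m_0}=\{\mu:\mu(\X)\ge m_0,\ \ip{w_q}{\mu}\le r\}$ with $r<\infty$ and
$m_0>0$. The test space is $\D=C_b^3(\X)$. One step of the algorithm is
$T_\tau=T_\tau^{(J)}\circ\dots\circ T_\tau^{(1)}$, where
$T_\tau^{(j)}\colon\M\to\M$. Its stages are $\mu^{(0)}=\mu$ and
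$\mu^{(j)}=T_\tau^{(j)}[\mu^{(j-1)}]$.

Let $d^*$ be any nonnegative function on $\M\times\M$. The source takes a
weighted bounded-Lipschitz distance plus the $W_2$ distance of the
normalizations. We need no property of that choice, not even the triangle
inequality.

\begin{assumption}[Admissible splitting]\label{ass:split}
There are maps $G_j\colon\M\to\D'$ such that, on every sublevel and for every
$j$ and $\varphi\in\D$:
\begin{enumerate}[label=\textup{(A\arabic*)},leftmargin=*,itemsep=1pt]
\item $\ip{\varphi}{T_\tau^{(j)}[\mu]-\mu}=\tau G_j[\mu](\varphi)+o(\tau)$ as
$\tau\downarrow0$, uniformly in $\mu$;
\item for small $\tau$, all stages lie in one sublevel, and neither this
sublevel nor the range of $\tau$ depends on $\mu$;
\item $d^*(T_\tau^{(j)}[\mu],\mu)=O(\tau^{\alpha_j})$ uniformly in $\mu$, for
some $\alpha_j\in(0,1]$;
\item $|G_j[\mu](\varphi)-G_j[\mu'](\varphi)|\le L_{j,\varphi}\,d^*(\mu,\mu')$
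for a constant $L_{j,\varphi}$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Additivity]\label{thm:composition}
Under Assumption~\ref{ass:split}, put $G=\sum_{j=1}^JG_j$. For every
$\varphi\in\D$, uniformly on every sublevel,
\[
\ip{\varphi}{T_\tau[\mu]}=\ip{\varphi}{\mu}+\tau G[\mu](\varphi)+o(\tau).
\]
\end{theorem}

\begin{proof}
Put $Q_j=\ip{\varphi}{\mu^{(j)}}+\sum_{i>j}\tau G_i[\mu^{(j)}](\varphi)$. From
$Q_{j-1}$ to $Q_j$ the sum loses its term $i=j$, and by (A1) the pairing gains
the same amount up to $o(\tau)$. Every other term changes by
$O(\tau^{1+\alpha_j})$, by (A3) and (A4). These errors are uniform by (A2).
Hence $Q_J=Q_0+o(\tau)$, which is the claim.
\end{proof}

A curve $(\mu_t)_{t\ge0}$ in $\cP_q(\X)$ is a \emph{weak solution} for $G$ if,
for each $\varphi\in\D$, the function $u\mapsto G[\mu_u](\varphi)$ is locally
integrable and
\begin{equation}\label{eq:weak}
\ip{\varphi}{\mu_t}=\ip{\varphi}{\mu_0}+\int_0^tG[\mu_u](\varphi)\,du,
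\qquad t\ge0 .
\end{equation}
Its search laws are $\nu_t=\Pi[\mu_t]$, and its success mass is
$p_\varepsilon(t)=\nu_t(A_\varepsilon)$.

\section{Lyapunov Decay and Mean-Field Convergence}\label{sec:lyapunov}

\subsection{Unbounded tests}
Let $q\ge3$, and let $\Upsilon\colon\X\to[0,\infty)$ be $C^3$ with
$\|D^k\Upsilon(x)\|\le C_k(1+\|x\|^{q-k})$ for $0\le k\le3$. Write
$\V(\mu)=\ip{\Upsilon}{\mu}$. Fix a smooth $\chi$ with
$\one_{B_1(0)}\le\chi\le\one_{B_2(0)}$ and set
$\Upsilon_n(x)=\chi(x/n)\Upsilon(x)$ for integers $n\ge1$. Then
$\Upsilon_n\in\D$, $0\le\Upsilon_n\le\Upsilon\le C_0w_q$, and
$\Upsilon_n\to\Upsilon$ pointwise.

\begin{definition}[Cutoff admissibility]\label{def:cutoff}
The function $\Upsilon$ is \emph{cutoff-admissible} on
$\mathcal R\subseteq\X$ if, for each $b<\infty$, the functions
$\mu\mapsto G[\mu](\Upsilon_n)$ are uniformly bounded and converge pointwise on
$\{\mu\in\cP_q(\X):\mu(\mathcal R)=1,\ \ip{w_q}{\mu}\le b\}$. Their limit is
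denoted by $G[\mu](\Upsilon)$.
\end{definition}

The source requires this of every $G_j$ and along real cutoff radii. Its
condition implies ours, with the same value of $G[\mu](\Upsilon)$.

\subsection{The convergence theorem}

\begin{theorem}[Mean-field convergence]\label{thm:main}
Let $(\mu_t)$ be a weak solution with $\mu_t(\mathcal R)=1$ for all $t$ and
with $q$-th moments bounded on bounded time intervals. Let $\Upsilon$ be
cutoff-admissible on $\mathcal R$. Suppose that, for some $\lambda>0$,
$G[\mu](\Upsilon)\le-\lambda\V(\mu)$ for all $\mu\in\cP_q(\X)$ with
$\mu(\mathcal R)=1$. Then
\begin{equation}\label{eq:decay}
\V(\mu_t)\le e^{-\lambda t}\V(\mu_0),\qquad t\ge0 .
\end{equation}
Moreover, for every $\varepsilon>0$:
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*,itemsep=2pt]
\item \emph{Concentration.} If $\ell_{\Psi_*}\le C_{\rm quad}\Upsilon$ on
$\mathcal R$ and Assumption~\ref{ass:landscape} holds, then
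\begin{equation}\label{eq:conc}
1-p_\varepsilon(t)\le K_\varepsilon e^{-\lambda t},
\end{equation}
where $K_\varepsilon=C_{\rm quad}r_\varepsilon^{-2}\V(\mu_0)$.
\item \emph{Objective gap.} If $\ell_{\Psi_f}\le C_{\rm obj}\Upsilon$ on
$\mathcal R$, then
\[
\varepsilon\,(1-p_\varepsilon(t))\le\ip{f-f_*}{\nu_t}
\le C_{\rm obj}e^{-\lambda t}\V(\mu_0).
\]
\item \emph{Quadratic error.} If $\ell_{\Psi_*}\le C_{\rm quad}\Upsilon$ on
$\mathcal R$, then
\[
W_2^2(\nu_t,\delta_{y_*})=\ip{\Psi_*}{\nu_t}
\le C_{\rm quad}e^{-\lambda t}\V(\mu_0).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:weak} and the product rule for absolutely continuous functions,
\[
e^{\lambda t}\ip{\Upsilon_n}{\mu_t}-\ip{\Upsilon_n}{\mu_0}
=\int_0^te^{\lambda u}
\bigl(G[\mu_u](\Upsilon_n)+\lambda\ip{\Upsilon_n}{\mu_u}\bigr)\,du .
\]
Let $n\to\infty$. By admissibility and the moment bound, the integrand is
uniformly bounded on $[0,t]$ and tends to
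$e^{\lambda u}(G[\mu_u](\Upsilon)+\lambda\V(\mu_u))\le0$. Dominated convergence
on both sides gives \eqref{eq:decay}.

If $\ell_\Psi\le C\Upsilon$ on $\mathcal R$, then \eqref{eq:lift} and
\eqref{eq:decay} give $\ip{\Psi}{\nu_t}\le Ce^{-\lambda t}\V(\mu_0)$. Take
$\Psi=\Psi_f$ for (b), and note that $\Psi_f>\varepsilon$ outside
$A_\varepsilon$. Take $\Psi=\Psi_*$ for (c), where the equality holds because a
coupling with a point mass is unique. This also gives (a), since
$\Psi_*\ge r_\varepsilon^2$ outside $A_\varepsilon$ by \eqref{eq:ball}.
\end{proof}

\section{From Mean-Field Decay to an Evaluation Budget}\label{sec:budget}

Fix times $0<t_1<t_2<\cdots$ tending to infinity and batch sizes $N_k\ge1$. At
time $t_k$ a system of $N$ particles has a random, possibly weighted, empirical
state law $\mu_k^N$, and it evaluates a batch of $N_k$ candidates. Let
$\tau_\varepsilon^{(N)}$ be the first $t_k$ whose batch meets $A_\varepsilon$,
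or $+\infty$ if there is none. With the constants of \eqref{eq:conc}, let
$k_\varepsilon$ be the first $k$ such that
$K_\varepsilon e^{-\lambda t_k}\le\frac12$. Fix $m\ge k_\varepsilon$ and put
\[
\Ntot=\sum_{k=k_\varepsilon}^mN_k,\qquad
\mathcal A_N=\max_{k_\varepsilon\le k\le m}
\E\bigl[W_2^2(\mu_k^N,\mu_{t_k})\bigr].
\]
The source makes both of the following assumptions.

\begin{assumption}[Sampling]\label{ass:sampling}
\textup{(i)} There is a filtration $(\mathcal H_k)$ such that
$\nu_k^N=\Pi[\mu_k^N]$ is $\mathcal H_{k-1}$-measurable, batch $k$ is
$\mathcal H_k$-measurable, and its candidates are i.i.d.\ with law $\nu_k^N$
given $\mathcal H_{k-1}$.
\textup{(ii)} The kernel takes values in $\cP_2(\cS)$, and for some $L_K>0$ we
have $W_2(K(x,\cdot),K(x',\cdot))\le L_K\|x-x'\|$ for all $x,x'\in\X$.
\end{assumption}

\begin{assumption}[Boundary regularity]\label{ass:boundary}
The set $\cS$ is a length space for the Euclidean distance. There are
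$r_0,\eta,L,M>0$ with $Lr_0\le\eta$ such that $f$ is $L$-Lipschitz on the
$r_0$-neighborhood of $\partial A_\varepsilon$ in $\cS$. For
$k_\varepsilon\le k\le m$, the law of $f$ under $\nu_{t_k}$ has a density at
most $M$ on $[c-\eta,c+\eta]$, where $c=f_*+\varepsilon$. We write
$r_*=\min\{r_0,(16LM)^{-1}\}$.
\end{assumption}

\begin{theorem}[Discovery bound]\label{thm:budget}
Let Assumption~\ref{ass:sampling} hold, together with one of the following.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*,itemsep=2pt]
\item The hypotheses of Theorem~\ref{thm:main}\textup{(a)} hold, and
$\rho\in[r_\varepsilon,\infty)$ satisfies
$B_\rho(y_*)\cap\cS\subseteq A_\varepsilon$. By \eqref{eq:ball},
$\rho=r_\varepsilon$ is always allowed.
\item Inequality \eqref{eq:conc} holds for some constants $K_\varepsilon$ and
$\lambda>0$, Assumption~\ref{ass:boundary} holds, and $\rho=r_*$.
\end{enumerate}
Then
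\begin{equation}\label{eq:budget}
\Prob\bigl(\tau_\varepsilon^{(N)}>t_m\bigr)
\le\Bigl(\frac{8L_K}{\rho}\Bigr)^2\mathcal A_N+e^{-\Ntot/4}.
\end{equation}
\end{theorem}

\paragraph{Recovering the original criterion.}
Corollary~6.1 of the source assumes case~(b) and, for some $\delta\in(0,1)$,
\[
\Bigl(\frac{8L_K}{r_*}\Bigr)^2\mathcal A_N
\sum_{j=k_\varepsilon}^me^{-\frac14\sum_{k=j+1}^mN_k}\le\frac\delta2,
\qquad\Ntot\ge4\log\frac2\delta .
\]
The term $j=m$ of the discount sum equals one. Both terms of
\eqref{eq:budget} are therefore at most $\delta/2$, which gives its conclusion
$\Prob(\tau_\varepsilon^{(N)}\le t_m)\ge1-\delta$.

When the concentration comes from Theorem~\ref{thm:main}, case~(a) alone
already implies that corollary (Remark~\ref{rem:redundant}). It also covers
disconnected search spaces and objective values with an atom at the target
level. Case~(b) is included for concentration bounds obtained in other ways.

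\paragraph{Outline of the argument.}
A Lipschitz function below $\one_{A_\varepsilon}$ bounds the success mass of
each batch from below by an affine function of the particle error. Affine
bounds can be summed over the batches, so only the average error matters and no
recursion arises. If the average error is small, the accumulated success mass
is at least $\Ntot/4$. Failure then forces a random variable of mean at most
one to reach $e^{\Ntot/4}$. Appendix~\ref{app:budget} gives the details.

\section{Discussion and Limitations}\label{sec:discussion}

\paragraph{What has become simpler.}
For the convergence theorem, the source first proves that $t\mapsto\V(\mu_t)$
is absolutely continuous and identifies its derivative (Lemma~B.3). It then
applies Gr\"onwall's lemma and transfers the result through Lemma~B.2. Our
proof retains the dominated convergence and the lift, but its limit is already
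the decay estimate.

The largest saving is in the finite-budget guarantee. The source uses
Lemma~C.3, Propositions~C.4--C.6, and Corollary~C.7. Lifting a single test
function makes optimal plans and their measurable selection unnecessary, and
one product replaces the recursion. In case~(a) the cap also removes the
boundary analysis.

\paragraph{What is not claimed.}
Our proof of Theorem~\ref{thm:composition} is a rearrangement of the source's
telescoping argument. It saves only the estimate of the distance from each
stage to the initial population. We do not revisit the applications of the
general theory: the canonical operators and their transport--reaction--jump
equation, the verified algorithms, and the measured discovery bound. As in the
source, a weak solution and the drift inequality are hypotheses, and
$\mathcal A_N$ must be estimated for each algorithm.

\appendix
\section{Proof of the Discovery Bound}\label{app:budget}

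\begin{proof}[Proof of Theorem~\ref{thm:budget}]
Write $A=A_\varepsilon$, and let $k$ range over $k_\varepsilon,\dots,m$.

\emph{Step 1: a test function.} We choose $\kappa>0$ and a $\kappa$-Lipschitz
function $\psi$ on $\cS$ with
\begin{equation}\label{eq:test}
0\le\psi\le\one_A,\qquad
\ip{\psi}{\nu_{t_k}}\ge\frac14+\frac{\kappa\rho}8\quad\text{for all }k .
\end{equation}
In case~(a), take the cap $\psi=[1-\Psi_*/\rho^2]_+$ and $\kappa=2/\rho$. Since
$\rho\ge r_\varepsilon$, Theorem~\ref{thm:main}(c) gives
$\ip{\psi}{\nu_{t_k}}\ge1-K_\varepsilon e^{-\lambda t_k}\ge\frac12$, as
required.

In case~(b), take the ramp $\psi(y)=\min\{1,\dist(y,\cS\setminus A)/\rho\}$,
with $\dist(y,\varnothing)=\infty$, and $\kappa=1/\rho$. If $y\in A$ and
$\psi(y)<1$, some path in $\cS$ of length less than $\rho$ leads from $y$ out
of $A$. It contains a point $z\in\partial A$. Since $f$ is $L$-Lipschitz within
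distance $r_0\ge\rho$ of $z$, we have $f(z)=c$ and
\begin{equation}\label{eq:strip}
c-L\rho\le f(y)\le c .
\end{equation}
As $L\rho\le\eta$, the points satisfying \eqref{eq:strip} have
$\nu_{t_k}$-mass at most $ML\rho\le\frac1{16}$. By \eqref{eq:conc},
$\nu_{t_k}(A)\ge\frac12$. Hence
$\ip{\psi}{\nu_{t_k}}\ge\frac7{16}\ge\frac38$, as required.

\emph{Step 2: the success mass.} Put $P_k=\nu_k^N(A)$ and
$\Delta_k=W_1(\mu_k^N,\mu_{t_k})$. By \eqref{eq:lip} and
Assumption~\ref{ass:sampling}(ii), the lift $\ell_\psi$ is
$\kappa L_K$-Lipschitz. Thus \eqref{eq:lift}, \eqref{eq:lip}, and
\eqref{eq:test} give
\[
P_k\ge\ip{\ell_\psi}{\mu_k^N}\ge\ip{\psi}{\nu_{t_k}}-\kappa L_K\Delta_k
\ge\frac14+\kappa\Bigl(\frac\rho8-L_K\Delta_k\Bigr).
\]
Let $\Delta=\sum_kN_k\Delta_k/\Ntot$. Summing with weights $N_k$ shows that
$\Delta\le\rho/(8L_K)$ implies $\sum_kN_kP_k\ge\Ntot/4$. By Jensen's
inequality, $\E[\Delta^2]\le\mathcal A_N$.

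\emph{Step 3: compensation.} Put
\[
Z=\prod_ke^{N_kP_k}\,\one\{\text{batch $k$ misses }A\}.
\]
The $k$-th factor is $\mathcal H_k$-measurable, and its conditional mean given
$\mathcal H_{k-1}$ is $(e^{P_k}(1-P_k))^{N_k}\le1$. Conditioning successively
gives $\E[Z]\le1$. If every batch misses, then by Step~2 either
$\Delta>\rho/(8L_K)$ or $Z\ge e^{\Ntot/4}$. Hence
\[
\one\{\tau_\varepsilon^{(N)}>t_m\}
\le\Bigl(\frac{8L_K}{\rho}\Bigr)^2\Delta^2+e^{-\Ntot/4}Z ,
\]
and taking expectations proves \eqref{eq:budget}.
\end{proof}

\begin{remark}[The boundary assumption is redundant]\label{rem:redundant}
Suppose that the hypotheses of Theorem~\ref{thm:main}(a) and
Assumption~\ref{ass:boundary} both hold. If $\dist(y_*,\cS\setminus A)<r_*$,
then \eqref{eq:strip} holds at $y_*$ with $\rho=r_*$. Since $y_*$ minimizes
$f$, it then holds on all of $A$. This gives $\nu_{t_m}(A)\le\frac1{16}$,
contradicting \eqref{eq:conc}. Therefore $B_{r_*}(y_*)\cap\cS\subseteq A$, and
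case~(a) applies with $\rho=\max\{r_\varepsilon,r_*\}$. The resulting bound is
at least as strong as that of case~(b).
\end{remark}

\begin{remark}[A weaker approximation input]
The proof gives \eqref{eq:budget} with $\E[\Delta^2]$ in place of
$\mathcal A_N$, and it uses Assumption~\ref{ass:sampling}(ii) only for $W_1$.
It is thus enough to control the mean square of the batch-weighted average
$W_1$ error.
\end{remark}

\begin{thebibliography}{9}
\bibitem[Freedman(1973)]{freedman1973}
D.~Freedman.
Another note on the Borel--Cantelli lemma and the strong law, with the Poisson
approximation as a by-product.
\emph{Annals of Probability}, 1(6):910--925, 1973.
\end{thebibliography}

\end{document}
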